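\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\X}{\widetilde{X}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}

\title{Efficient Orthogonal Impulse Response Analysis with Time-Varying
Covariance and Unknown Innovation Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averaged orthogonal impulse response function (OIRF) of Patilea and
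Ra\"{\i}ssi summarizes a period during which the error covariance of a vector
autoregression changes. Its available estimators rely on the second moments of
the residuals. We find the smallest asymptotic variance of regular estimators
when the iid innovations have an unknown law, and we construct an explicit
estimator that attains it. Both results hold for every law with finite fourth
moments, without a density, symmetry or finite Fisher information. The covariance
may have breaks and any H\"older exponent above $1/4$. The second moment variance
is improved for every non-Gaussian law, by a factor that can be arbitrarily
large. We also show that the original kernel estimator has an edge bias of the
order of its bandwidth, which determines the rate of the associated variability
index under homoscedasticity. Exact variance calculations illustrate the gains.
\end{abstract}

\noindent\textbf{Keywords:} Cholesky decomposition; Impulse responses;
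Semiparametric efficiency; Unconditional heteroscedasticity.

\section{Introduction}\label{intro}

Comparing the response of an economy to shocks before and after some event
requires a summary of each period. For a vector autoregressive (VAR) model with
time-varying error covariance, Patilea and Ra\"{\i}ssi (2020), PR hereafter,
proposed to average the orthogonal impulse response function (OIRF) over the
period. Their main result, Proposition 3.5, states the $\sqrt T$-asymptotic
normality of a kernel estimator of this average. It assumes a piecewise Lipschitz
covariance, and iid innovations with vanishing third moments and a finite moment
of order larger than eight.

Each of the two ingredients of the averaged OIRF has its own literature. For the
autoregressive parameters, Xu and Phillips (2008) and Patilea and Ra\"{\i}ssi
(2012) showed that adaptive least squares (ALS) matches generalized least
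squares, and Zhu (2019) obtained the analogue for least absolute deviations. The
averaged Cholesky factor is an integrated nonlinear function of the covariance.
Such functionals are estimated efficiently by Jacod and Rosenbaum (2013), Li, Liu
and Xiu (2019) and Li and Liu (2021), in models where the noise is Brownian. For
non-Gaussian series, the closest result we know is Theorem 3.2 of Mies (2023). It
gives a central limit theorem for integrated functions of local moments, under a
condition on a pilot estimator that he verifies for H\"older exponents above
$1/2$. For the averaged Cholesky factor, all these methods lead to the variance
obtained by applying the delta method to local sample covariances.

We show that this variance is not the best possible in the model of PR. We
compute the efficiency bound (Proposition \ref{lower}) and attain it with a
single estimator, for every innovation law with four moments (Proposition
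\ref{main}). The improvement comes from the iid assumption, which PR make but do
not use for efficiency. It is not claimed for the models with dependent
innovations that Zhu (2019) and Mies (2023) also cover.

Several of our tools are classical. Fisher information for arbitrary laws goes
back to Huber (1964). Port and Stone (1974) related it to the Pitman estimator,
and Stone (1975) attained it in the symmetric location model. Regressing an
equivariant statistic on invariant ones is the idea behind the polynomial Pitman
estimators of Kagan (1966); see Ignatiadis \textit{et al.} (2023) for a related
regression across many small samples. Block estimators with an exact, known bias
factor appear in the Gaussian setting of Mykland and Zhang (2009). Our treatment
of the autoregressive parameters follows the one-step approach of Kreiss (1987),
with a series estimator of the score as in Newey (1988). Finally, the two-part
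form of our bound has a known counterpart in regression with errors independent
of the covariates; see M\"uller (2009).

\subsection{A univariate example}\label{example}

Let $u_t=\sigma(t/T)\epsilon_t$ with standardized iid $\epsilon_t$, and put
$\mu_j=E\epsilon_t^j$. The averaged response on impact is $\int w\sigma$, where
$w$ is the uniform density on the period of interest. Averaging local standard
deviations gives, once the bias is removed, the asymptotic variance
$\frac14(\mu_4-1)\int w^2\sigma^2$. The optimal variance turns out to be
\begin{equation}\label{uni}
\frac{\mu_4-1-\mu_3^2}{4}\Big(\int w\sigma\Big)^2
+\frac1{\mathcal J}\Big\{\int w^2\sigma^2-\Big(\int w\sigma\Big)^2\Big\},
\end{equation}
where $\mathcal J\in(0,\infty]$ is the Fisher information for scale of
$\epsilon_t$. The first term is the price of fixing the overall level of
$\sigma$, which is identified only through $E\epsilon_t^2=1$. The second says
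that the level at one date relative to another can be estimated as if the law of
$\epsilon_t$ were known. For the difference between two periods with equal
averages, the first term vanishes. With Student innovations having five degrees
of freedom, the variance of that difference is divided by $2.5$.

Section \ref{model} introduces the model and the two variances to be compared.
Section \ref{est} examines the kernel estimator, then presents the new estimator
and its optimality. Section \ref{num} evaluates the gains. Assumptions and proofs
are in the Appendix.

\section{Averaged impulse responses and their variances}\label{model}

We observe $\X_0$ and $X_1,\dots,X_T\in\R^d$ from the stable VAR model
\begin{equation}\label{var}
X_t=(\X_{t-1}'\otimes I_d)\vartheta_0+u_t,\qquad u_t=H_t\epsilon_t,\qquad
H_t=H(t/T),
\end{equation}
where $\X_t=(X_t',\dots,X_{t-p+1}')'$ and
$\vartheta_0=\vc(A_{01},\dots,A_{0p})$. The $\epsilon_t$ are iid copies of a
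centered vector $\epsilon$ with identity covariance and unknown law $F$. Let
$\LL$ be the space of lower triangular $d\times d$ matrices and $\LL_+$ the group
of those with positive diagonal. The unknown function $H$ takes values in
$\LL_+$, and $\Sigma(v)=H(v)H(v)'$. With $\mathbb A$ the companion matrix and
$J=(I_d,0,\dots,0)$, the moving average coefficients are $\Phi_i=J\mathbb A^iJ'$.

Throughout, $\|\cdot\|$ is the Euclidean norm of an array, the variance of a
random matrix is that of its vectorization, and integrals without limits are over
$(0,1]$. We write $C(S)$ for the Cholesky factor of $S$, with $C(S)=0$ if $S$ is
not positive definite. The inverse of a singular matrix is set to zero.

\subsection{Averaged OIRF}

For a step function $w$ on $(0,1]$, put $w_t=w(t/T)$ and
\begin{equation}\label{target}
\bar H_T=\frac1T\sum_{t=1}^Tw_tH_t,\qquad \bar H=\int w(v)H(v)\,dv,\qquad
\bar\theta_T(i)=\Phi_i\bar H_T,\quad i\ge0.
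\end{equation}
The period of length $q<1$ centered at $r$ corresponds to
$w_{r,q}=q^{-1}\mathbf 1_{(r-q/2,r+q/2]}$, and a difference of two such functions
compares two periods. PR define the averaged OIRF as $\Phi_i\bar H$. Under their
piecewise Lipschitz condition $\bar H_T-\bar H=O(1/T)$, so our results apply to
that quantity too. For rougher $H$ the difference may exceed $T^{-1/2}$, and we
therefore average over the observed dates.

\subsection{Scores of an arbitrary law}

Let $\mathsf v$ be a vector field of the form $\mathsf v(x)=a$ with $a\in\R^d$,
or $\mathsf v(x)=Bx$ with $B\in\LL$. We call $s\in L^2(F)$ its \emph{score} if
\begin{equation}\label{score}
E\{\nabla g(\epsilon)'\mathsf v(\epsilon)\}=E\{g(\epsilon)s(\epsilon)\}
\end{equation}
for all functions $g(x)=\cos(\omega'x)$ and $g(x)=\sin(\omega'x)$,
$\omega\in\R^d$. A score need not exist. When it does, it is centered and, by
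Fourier uniqueness, unique.

Let $\mathcal E\subset\R^d$ and $\mathcal B\subset\LL$ be the linear spaces of
those $a$ and $B$ that have a score. The score of $a\in\mathcal E$ can be written
$a'\ell$, with $\ell$ valued in $\mathcal E$, and we put
$\mathcal I=E\ell(\epsilon)\ell(\epsilon)'$. The score of $B\in\mathcal B$ is
denoted by $s_B$, and $\mathcal S=\{s_B:B\in\mathcal B\}$. For a smooth density
with finite information for location and scale, $-\ell$ is the gradient of the
log-density and $s_B(x)=\ell(x)'Bx-\tr B$. Directions outside $\mathcal E$ and
$\mathcal B$ are those of infinite information.

Let $\low(S)$ be the lower triangular part of $S$ with its diagonal halved. For
matrices $\beta_j$ and a vector $y$, write $\beta\cdot y=\sum_j\beta_jy_j$. Define
\[
m(x)=\low(xx'-I_d),\qquad m^\perp(x)=m(x)-\gamma\cdot x,\qquad
\gamma_j=E\{m(\epsilon)\epsilon^{(j)}\},
\]
where $\epsilon^{(j)}$ is the $j$th coordinate of $\epsilon$. Let $\psi$ be the
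entrywise orthogonal projection of $m$ on $\mathcal S$ in $L^2(F)$.
Differentiation at $\omega=0$ extends \eqref{score} to polynomials of degree two.
Omitting the argument $\epsilon$, we obtain for $a\in\mathcal E$ and
$B\in\mathcal B$
\begin{equation}\label{ident}
E(\epsilon\,a'\ell)=a,\qquad E(\epsilon s_B)=0,\qquad
E(ms_B)=E(m^\perp s_B)=E(\psi s_B)=B.
\end{equation}
In particular $a'\mathcal Ia\ge\|a\|^2$ on $\mathcal E$.

\subsection{The second moment variance and the efficient variance}

Put $R_t=\X_{t-1}'\otimes H_t^{-1}$ and
\[
\Upsilon(v)=\sum_{j\ge0}\mathbb A^jJ'\Sigma(v)J(\mathbb A')^j,\qquad
\Lambda[M]=\int\Upsilon(v)\otimes\{H(v)^{-1\prime}MH(v)^{-1}\}\,dv.
\]
Write $\Lambda_1=\Lambda[I_d]$ and $\Lambda=\Lambda[\mathcal I]$. Let $\mathcal C$
be the space of vectors $\vc A$, $A\in\R^{d\times dp}$, such that the columns of
$H(v)^{-1}A$ belong to $\mathcal E$ for every $v$. Let
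$\Lambda^-=Q(Q'\Lambda Q)^{-1}Q'$, where the columns of $Q$ are a basis of
$\mathcal C$. Thus $\Lambda^-=\Lambda^{-1}$ if $\mathcal E=\R^d$, and
$\Lambda^-=0$ if $\mathcal C=\{0\}$. Finally, set
\begin{gather}
\varphi(v,x)=\bar Hm^\perp(x)+\{w(v)H(v)-\bar H\}\psi(x),\label{eif}\\
\Omega^0=\int\Var\{w(v)H(v)m(\epsilon)\}\,dv,\qquad
\Omega^*=\int\Var\varphi(v,\epsilon)\,dv,\notag
\end{gather}
and $\overline C_i=(\bar H'\otimes I_d)\sum_{j=0}^{i-1}J(\mathbb A')^{i-1-j}
\otimes\Phi_j$, with $\overline C_0=0$. The two variances are
\begin{align*}
V_i^0&=\overline C_i\Lambda_1^{-1}\overline C_i'
+(I_d\otimes\Phi_i)\Omega^0(I_d\otimes\Phi_i)',\\
V_i^*&=\overline C_i\Lambda^-\overline C_i'
+(I_d\otimes\Phi_i)\Omega^*(I_d\otimes\Phi_i)'.
\end{align*}
The first is the second moment benchmark. Indeed, $\Lambda_1^{-1}$ is the variance
of ALS, and $\Omega^0$ is the variance in Theorem 3.2 of Mies (2023) for the series
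$u_tu_t'$ and the Cholesky map. For $d=1$, $\Omega^*$ reduces to \eqref{uni}.

\begin{lemma}\label{compare}
Under Assumptions {\bf A0} and {\bf A1} of the Appendix,
$\Lambda^-\le\Lambda_1^{-1}$ and
\[
\Omega^0-\Omega^*=\Var\{\bar H(\gamma\cdot\epsilon)\}
+\int\Var\big[\{w(v)H(v)-\bar H\}(m-\psi)(\epsilon)\big]dv.
\]
Hence $V_i^*\le V_i^0$ for all $i$. If $w=w_{r,q}$, then $V_0^*=V_0^0$ if and only
if $\psi=m$, and $V_1^*=V_1^0$ if and only if $F$ is Gaussian.
\end{lemma}

\section{OIRF estimates when the innovation law is unknown}\label{est}

All the estimators start from the ordinary least squares estimator
$\widehat\vartheta_{OLS}$ and its residuals $\widehat u_t$.

\subsection{The kernel estimator}\label{kernel}

Let $w=w_{r,q}$, and let $\mathsf K$ be a symmetric Lipschitz density supported in
$[-1,1]$. Up to the rounding of the summation limits, PR estimate $\bar H$ by
\[
\widehat H^{ker}=\frac1{qT}\sum_{|t/T-r|\le(q+h)/2}C(\widehat V_t),\qquad
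\widehat V_t=\frac1{Th}\sum_{|j/T-r|\le(q-h)/2}
\mathsf K\Big(\frac{t-j}{Th}\Big)\widehat u_j\widehat u_j'.
\]
Their variability index $\widehat i_{r,q}$ is the squared spectral norm of
$(\widehat H^{ker})^{-1}C(\widehat S)$, where $\widehat S$ is the mean of
$\widehat u_t\widehat u_t'$ over the period. Define
\[
c_{\mathsf K}=3-2\int_{-1}^1\Big\{\int_{-1}^x\mathsf K(y)\,dy\Big\}^{1/2}dx.
\]
By symmetry and the Cauchy--Schwarz inequality, $c_{\mathsf K}\ge3-2\sqrt2>0$.

\begin{proposition}\label{edge}
Suppose that {\bf A0} holds, $H$ is constant, $h\to0$ and $Th^2\to\infty$. Then
\[
h^{-1}(\widehat H^{ker}-H)\to-\frac{c_{\mathsf K}}qH
\quad\text{and}\quad
h^{-1}(\widehat i_{r,q}-1)\to\frac{2c_{\mathsf K}}q
\quad\text{in probability}.
\]
\end{proposition}

These conditions cover all the bandwidths allowed by PR. As $\sqrt Th\to\infty$,
their Proposition 3.5 and the homoscedastic part of their Proposition 3.6 do not
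hold as stated. The reason is that $\widehat V_t$ is not close to $\Sigma(t/T)$
near the ends of the period, where the Cholesky map is nevertheless linearized.
The second limit answers their question on the rate of the index under constant
variance. Their variance formula also needs an adjustment: for constant $H$ it has
$q\Omega^0$ in place of $\Omega^0$, which corresponds to a normalization by
$\sqrt{qT}$. This is why we use $V_i^0$ for comparisons.

\subsection{An efficient estimator of the averaged OIRF}\label{new}

The estimator depends on integers $k,N$, a ridge parameter $\lambda$ and a vector
$f=(f_1,\dots,f_N)'$ of sines and cosines. They are specified in Assumption
{\bf A2} and do not depend on $F$ or $H$.

Cut the dates $k+1,\dots,T$ into consecutive \emph{stretches} of length $2k^2$,
dropping an incomplete last one. Within a stretch, the $2k$ dates with a given
remainder modulo $k$ form a \emph{cell}. The first and second halves of a cell
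are two \emph{groups} of $k$ dates, called partners. Let $n$ be the number of
groups, $b^*$ the partner of the group $b$, and $w_b$ the mean of $w_t$ over the
cell $b\cup b^*$. The symbol $\av$ denotes the average over the $nk$ retained
dates.

For a $d\times k$ matrix $x$ with columns $x_t$, put
\[
S(x)=xx'/k,\qquad L(x)=C(S(x)),\qquad W(x)=k^{-1}\sum_tf(L(x)^{-1}x_t).
\]
The construction rests on the identities
\begin{equation}\label{equiv}
L(Gx)=GL(x),\qquad W(Gx)=W(x),\qquad G\in\LL_+.
\end{equation}
Let $L_b$ and $W_b$ be these statistics computed from $(\widehat u_t)_{t\in b}$,
and let $\bar L,\bar W$ be their means over the groups. For $t\in b$, set
$P_t=L_{b^*}^{-1}$ and $e_t=P_t\widehat u_t$.

\medskip\noindent\emph{Removing the bias.} By \eqref{equiv}, the bias of $L_b$ is
essentially a right factor common to all groups. To estimate its inverse, solve
the linear equation in $\widehat M$ below and put
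\begin{equation}\label{H0}
\sum_bL_b\widehat ML_{b^*}'=\sum_bL_bL_b',\qquad
\widehat H^0=\Big(\frac1n\sum_bw_bL_b\Big)C(\widehat M).
\end{equation}

\noindent\emph{Reducing the variance.} The $W_b$ have essentially the same law in
all groups, and they are correlated with the errors of the $L_b$. Let
$\widehat\beta\in\LL^N$ minimize
\[
\frac k{2n}\sum_b\big\|\bar L^{-1}(L_b-L_{b^*})-\beta\cdot(W_b-W_{b^*})\big\|^2
+\lambda\|\beta\|^2.
\]
With $\widehat\gamma_j=\av m(e_t)e_t^{(j)}$ and $\bar e=\av e_t$, define
\begin{equation}\label{Hhat}
\widehat H=\widehat H^0(I_d-\widehat\gamma\cdot\bar e)-\widehat\Pi,\qquad
\widehat\Pi=\frac1n\sum_bw_bL_{b^*}\{\widehat\beta\cdot(W_b-\bar W)\}.
\end{equation}

\noindent\emph{Updating the autoregressive parameters.} Let $\bar f$ and
$\widehat K_f$ be the sample mean and variance of the $f(e_t)$. With $\dot f$ the
$N\times d$ Jacobian of $f$, put $\widehat D=\av\dot f(e_t)$,
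$\widehat\alpha=(\widehat K_f+\lambda I_N)^{-1}\widehat D$,
$\widehat R_t=\X_{t-1}'\otimes P_t$, and
\begin{equation}\label{onestep}
\widehat\Lambda=\av\widehat R_t'\widehat\alpha'\widehat D\widehat R_t,\qquad
\widehat\vartheta=\widehat\vartheta_{OLS}
+\widehat\Lambda^{-1}\av\widehat R_t'\widehat\alpha'\{f(e_t)-\bar f\}.
\end{equation}
The estimator of the averaged OIRF is
$\widehat\theta(i)=\widehat\Phi_i\widehat H$, with $\widehat\Phi_i$ computed from
$\widehat\vartheta$. The next two propositions are the main results.

\begin{proposition}\label{main}
Under {\bf A0}--{\bf A2}, for every step function $w$,
\begin{align}
\sqrt T(\widehat H-\bar H_T)
&=T^{-1/2}\sum_{t=1}^T\varphi(t/T,\epsilon_t)+\op(1),\label{linH}\\
\sqrt T(\widehat\vartheta-\vartheta_0)
&=T^{-1/2}\sum_{t=1}^T\Lambda^-R_t'\ell(\epsilon_t)+\op(1).\label{linA}
\end{align}
Consequently,
\[
\sqrt T\vc\{\widehat\theta(i)-\bar\theta_T(i)\}\Rightarrow\mathcal N(0,V_i^*),
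\qquad i=0,1,2,\dots,
\]
and the limits for finitely many horizons and weight functions are jointly
Gaussian.
\end{proposition}

\subsection{Optimality}\label{opt}

Consider directions $\mathbf h=(\delta,B,g)$ such that $\delta\in\mathcal C$, $B$
is a left-continuous step function with values in $\mathcal B$, and $g$ is bounded
with $Eg(\epsilon)=0$ and $E\{\epsilon g(\epsilon)\}=0$. Let $\epsilon^\circ$ have
law $(1+g/\sqrt T)\,dF$ and put $K_T=C(\Var\epsilon^\circ)$. Denote by
$\mathbb P_{T,\mathbf h}$ the law of the data when $\vartheta_0$, $H(v)$ and
$\epsilon$ are replaced by
\[
\vartheta_0+\delta/\sqrt T,\qquad H(v)\exp\{B(v)/\sqrt T\}K_T,\qquad
K_T^{-1}\epsilon^\circ.
\]
For large $T$ these parameters satisfy {\bf A0} and {\bf A1}. Let
$\bar\theta_{T,\mathbf h}(i)$ be their averaged OIRF. An estimator
$\check\theta_T$ is \emph{regular} if
$\sqrt T\vc\{\check\theta_T-\bar\theta_{T,\mathbf h}(i)\}$ has, under
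$\mathbb P_{T,\mathbf h}$, a limit law that does not depend on $\mathbf h$.

\begin{proposition}\label{lower}
Assume {\bf A0}--{\bf A2} and fix $w$ and $i$.
\begin{enumerate}
\item The estimator $\widehat\theta(i)$ is regular.
\item The limit law of any regular estimator is the convolution of
$\mathcal N(0,V_i^*)$ with a probability measure.
\item For any estimator $\check\theta_T$ and any continuous loss $l\ge0$ with
convex symmetric sublevel sets,
\[
\sup_I\liminf_{T\to\infty}\max_{\mathbf h\in I}E_{T,\mathbf h}\,
l\big(\sqrt T\vc\{\check\theta_T-\bar\theta_{T,\mathbf h}(i)\}\big)
\ge\int_{\R^{d^2}} l\,d\mathcal N(0,V_i^*),
\]
where $I$ ranges over the finite sets of directions.
\end{enumerate}
\end{proposition}

The perturbations preserve the piecewise Lipschitz property, so knowing that $H$
has this property does not lower the bound. The third moments of $F$ are treated
as unknown.

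\subsection{Estimation of the asymptotic variance}

Let $\widehat K^\perp$ be the sample variance of
$m(e_t)-\widehat\gamma\cdot e_t$. Let $\widehat K_\psi$ be the sample variance of
$m(e_t)$ minus $k$ times the sample variance, over the groups, of
$\widehat\beta\cdot W_b$. With $\widehat E_b=I_d\otimes(w_bL_b-\widehat H)$, put
\[
\widehat\Omega=(I_d\otimes\widehat H)\widehat K^\perp(I_d\otimes\widehat H)'
+\frac1n\sum_b\widehat E_b\widehat K_\psi\widehat E_b'.
\]

\begin{proposition}\label{feasible}
Under {\bf A0}--{\bf A2}, $\widehat\Omega\to\Omega^*$ and
$\widehat\Lambda^{-1}\to\Lambda^-$ in probability.
\end{proposition}

Substitution then gives a consistent estimator of $V_i^*$, and Wald intervals for
every linear combination with positive limit variance. The spaces $\mathcal E$,
$\mathcal B$ and $\mathcal C$ never have to be estimated.

\section{Numerical illustrations}\label{num}

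Table \ref{tab} gives exact asymptotic variances for $d=1$, $H\equiv1$ and a period
of length $q=1/4$. In this case $V_0^0=4\Var m$ and
$V_0^*=\Var m^\perp+3\Var\psi$. For the difference between two disjoint periods,
the ratio of the efficient variance to the benchmark is $\Var\psi/\Var m$. For the
autoregressive parameters it is $1/\mathcal I$, to be read as zero when
$\mathcal E=\{0\}$.

For the standardized Student law with $\nu>4$ degrees of freedom,
\[
\Var m=\frac{\nu-1}{2(\nu-4)},\qquad\Var\psi=\frac{\nu+3}{2\nu},\qquad
\frac1{\mathcal I}=\frac{(\nu-2)(\nu+3)}{\nu(\nu+1)}.
\]
The gain in a comparison of periods is therefore unbounded as $\nu\downarrow4$. For
the uniform and the centered exponential laws, a translation or dilation of size
$\tau$ moves $F$ by a Hellinger distance of order $|\tau|^{1/2}$. By Lemma
\ref{dqm} below there is then no nonzero score.

These are limits for a fixed $F$. The tuning in {\bf A2} was chosen to keep the
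proofs short and calls for long series. We make no claim about small samples.

\section{Appendix}

Constants $c$ may change from line to line. They do not depend on $T$, $k$, $N$ or
$\lambda$.

\subsection{Cholesky factors computed on a group}\label{cholsec}

The differential of $C$ at $I_d$ is $\low$, and $\|C(S)\|^2\le\tr S$. Treating
separately the cases $\|S-I_d\|\le1/2$ and $\|S-I_d\|>1/2$, we get for every
positive semi-definite $S$
\begin{equation}\label{chol}
\begin{split}
\|C(S)-I_d-\low(S-I_d)\|&\le c\min(\|S-I_d\|,\|S-I_d\|^2),\\
\|C(S)-I_d\|&\le c\|S-I_d\|^{1/2}.
\end{split}
\end{equation}
Fix $\kappa>0$. As $C(GSG')=GC(S)$ for $G\in\LL_+$, the differential of
$P=C(S)^{-1}$ is $-\low(P\,dS\,P')P$. Hence $S\mapsto C(S)^{-1}$ is bounded and
Lipschitz on the convex set $\{S\ge\kappa I_d\}$.

Suppose that $S(x)\ge\kappa I_d$ and put $z=L(x)^{-1}x$. Then $\|z\|^2=kd$ and
$S(z+y)=I_d+(zy'+yz'+yy')/k$. The first two derivatives of $L$ and $L^{-1}$ at $z$
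are thus bounded by $c$. Those of $W$ are bounded by $ck$, because $f$ and its
first two derivatives are bounded uniformly in $N$ under {\bf A2}. Now write
$x+y=L(x)\{z+L(x)^{-1}y\}$ and use \eqref{equiv}. It follows that $L$, $L^{-1}$,
$W$ and the mean of the columns, with their first two derivatives, are bounded at
$x$ by $ck(1+\|x\|)$.

Call $\Psi_b(x)$ a \emph{monomial} if it is a tensor product of at most two of
these four maps, each evaluated on $x_b=(x_t)_{t\in b}$ or on $x_{b^*}$, according
to the same rule for all $b$. For $x=(x_b,x_{b^*})$ in the region
$\mathcal R=\{S(x_b)\ge\kappa I_d,\ S(x_{b^*})\ge\kappa I_d\}$, we obtain
\begin{equation}\label{deriv}
\|\nabla^j\Psi_b(x)\|\le ck^2(1+\|x\|)^2,\qquad j=0,1,2,
\end{equation}
the derivatives being measured in operator norm.

\subsection{Assumptions}

\noindent\textbf{Assumption A0:} (a) The $\epsilon_t$ are iid with $E\epsilon=0$,
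$E\epsilon\epsilon'=I_d$ and $E\|\epsilon\|^4<\infty$.

(b) The spectral radius of $\mathbb A$ is less than one. The vector $\X_0$ is
independent of $(\epsilon_t)_{t\ge1}$ and has a finite fourth moment. Its law
depends neither on $T$ nor on the parameters.

\medskip\noindent\textbf{Assumption A1:} The function $H:(0,1]\to\LL_+$ is
left-continuous and has right limits on $[0,1)$. Both $H$ and $H^{-1}$ are
bounded, and for some $\eta\in(0,1/2]$,
\[
\sum_{t=2}^T\|H_t-H_{t-1}\|^2=O(T^{1/2-\eta}).
\]

The last condition holds for the sum of a function of bounded variation and a
H\"older function of exponent above $1/4$. In particular, {\bf A1} covers the
covariances of PR, up to the values assigned at the break points.

\medskip\noindent\textbf{Assumption A2:} (i) $f_{2j-1}(x)=a_j\cos(\omega_j'x)$ and
$f_{2j}(x)=a_j\sin(\omega_j'x)$, where $(\omega_j)$ is dense in $\R^d$, $a_j>0$ and
$\sum_ja_j^2(1+\|\omega_j\|^4)<\infty$.

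(ii) As $T\to\infty$, $k/\log T\to\infty$, $k=T^{o(1)}$, $N\to\infty$,
$\lambda\to0$ and $k\lambda^4\to\infty$.

\medskip
One may take $k=N=\lceil\log^2T\rceil$ and $\lambda=k^{-1/5}$. By continuity in
$\omega$, it is enough to check \eqref{score} on the $f_j$. Likewise, the centered
$f_j$ span a dense subspace of the centered elements of $L^2(F)$.

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{compare}]
The matrix $(J',\mathbb AJ',\dots,\mathbb A^{p-1}J')$ is block triangular with
identity diagonal blocks. Thus $\Upsilon(v)$ is positive definite, uniformly in
$v$. For $x=\vc A$,
\begin{equation}\label{trace}
x'\Lambda[M]x=\int\tr\{MH(v)^{-1}A\Upsilon(v)A'H(v)^{-1\prime}\}\,dv.
\end{equation}
So $x'\Lambda x\ge x'\Lambda_1x$ on $\mathcal C$, and
\begin{equation}\label{variational}
y'\Lambda^-y=\max_{x\in\mathcal C}(2y'x-x'\Lambda x)
\le\max_x(2y'x-x'\Lambda_1x)=y'\Lambda_1^{-1}y.
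\end{equation}
Since $\int(wH-\bar H)=0$,
\begin{align*}
\Omega^0&=\Var(\bar Hm)+\int\Var\{(wH-\bar H)m\},\\
\Omega^*&=\Var(\bar Hm^\perp)+\int\Var\{(wH-\bar H)\psi\}.
\end{align*}
Both $m^\perp$ and $\psi$ are orthogonal projections of $m$, which gives the
formula for the difference.

Let $w=w_{r,q}$. Outside the period, $wH-\bar H=-\bar H$ is invertible, so
$\Omega^0=\Omega^*$ forces $\psi=m$. Conversely, $\psi=m$ implies $\gamma=0$ by
\eqref{ident}.

If $V_1^0=V_1^*$, equality holds in \eqref{variational} on the range of
$\overline C_1'$, that is, for all $y=\vc(M,0,\dots,0)$. For such $y$, the vector
$x=\Lambda_1^{-1}y$ belongs to $\mathcal C$ and satisfies
$x'\Lambda x=x'\Lambda_1x$. The first diagonal block of $\Lambda_1^{-1}$ is
invertible, so $M$ can be chosen such that $x=\vc(I_d,A_2,\dots,A_p)$. Then
$\mathcal E=\R^d$, and \eqref{trace} with $\mathcal I\ge I_d$ gives
$\mathcal I=I_d$. By \eqref{ident}, $\ell(\epsilon)=\epsilon$ almost surely. Now
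\eqref{score} says that the characteristic function $\phi$ of $F$ solves
$\nabla\phi(\omega)=-\omega\phi(\omega)$, so $F$ is Gaussian. Conversely, for
Gaussian $F$ we have $\ell(x)=x$ and $s_B(x)=x'Bx-\tr B$ for all $B$. Hence
$\Lambda^-=\Lambda_1^{-1}$ and $\psi=m$.
\end{proof}

The other proofs use four lemmas. The first explains why the dates of a cell are
spaced $k$ apart. Put $\widehat\delta=\widehat\vartheta_{OLS}-\vartheta_0$.

\begin{lemma}\label{basic}
(i) Under {\bf A0} and {\bf A1}, $E\|\X_t\|^4\le c$ and
$\widehat\delta=\Op(T^{-1/2})$. For bounded deterministic $a_t$,
\begin{gather*}
T^{-1}\sum_ta_t(\X_{t-1}\X_{t-1}'-E\X_{t-1}\X_{t-1}')=\Op(T^{-1/2}),\\
T^{-1}\sum_t\|E\X_{t-1}\X_{t-1}'-\Upsilon(t/T)\|\to0.
\end{gather*}
(ii) Assume also {\bf A2}. For each retained date $t$, let $\xi_t$ be a square
integrable array depending only on the innovations of the cell of $t$. Then
\[
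E\Big\|\sum_t\X_{t-1}\otimes\xi_t\Big\|\le c\Big(\sum_tE\|\xi_t\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $\|\mathbb A^j\|\le c\rho^j$ for some $\rho<1$, and for $0\le l<t$,
\begin{equation}\label{ma}
\X_{t-1}=\sum_{j=1}^l\mathbb A^{j-1}J'u_{t-j}+\mathbb A^l\X_{t-1-l}.
\end{equation}
This gives the moment bound. The sum in \eqref{ma} is centered and independent of
$\X_{t-1-l}$. Hence the covariances at lag $l$ of the entries of $\X_t\X_t'$ are
$O(\rho^l)$, which proves the first display of (i). The second follows from
\eqref{ma}, since $T^{-1}\sum_t\|H_t-H_{t-j}\|\to0$ for each $j$. Thus
$T^{-1}\sum\X_{t-1}\X_{t-1}'\to\int\Upsilon>0$ in probability, while the martingale
$\sum\X_{t-1}\otimes u_t$ is $\Op(\sqrt T)$. The rate of $\widehat\delta$ follows.

For (ii), use \eqref{ma} with $l$ the largest integer below $k/2$. The last term
contributes at most $c\rho^l\sqrt T(\sum E\|\xi_t\|^2)^{1/2}$, and
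$\rho^l\sqrt T\to0$. Fix $1\le j\le l$. Then $u_{t-j}$ is independent of $\xi_t$.
For $t_1\ne t_2$, the congruences $t_1-j\equiv t_2$ and $t_2-j\equiv t_1$ modulo
$k$ cannot both hold, because $0<2j<k$. So one of the centered vectors
$u_{t_1-j},u_{t_2-j}$ is independent of the triple formed by the other,
$\xi_{t_1}$ and $\xi_{t_2}$. The arrays $u_{t-j}\otimes\xi_t$ are therefore
orthogonal in $L^2$. Their sum has $L^2$ norm at most
$c(\sum E\|\xi_t\|^2)^{1/2}$, and it remains to sum over $j$ with the weights
$c\rho^j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{edge}]
Let $\pi_{tj}$ be the weights in $\widehat V_t$ and $\pi_t=\sum_j\pi_{tj}$. With
$\widehat\epsilon_j=H^{-1}\widehat u_j$,
\[
C(\widehat V_t)=HC(\pi_tI_d+N_t),\qquad
N_t=\sum_j\pi_{tj}(\widehat\epsilon_j\widehat\epsilon_j'-I_d).
\]
The weights are at most $c/(Th)$ and have bounded row and column sums. Moreover,
$\|\widehat\epsilon_j\widehat\epsilon_j'-\epsilon_j\epsilon_j'\|\le
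c\|\widehat\delta\|(\|\epsilon_j\|^2+\|\X_{j-1}\|^2)$ when
$\|\widehat\delta\|\le1$. Hence, over any deterministic set of dates, the mean of
$\|N_t\|^2$ is $\Op(1/(Th))$ and the sum of the $N_t$ is $\Op(\sqrt T)$.

On the interior $|t/T-r|\le(q-3h)/2$ we have $\pi_t=1+O(1/(Th))$. By the first
bound in \eqref{chol}, these dates contribute to $T^{-1}\sum_tC(\pi_tI_d+N_t)$ the
amount
\[
(q-3h)I_d+\Op(T^{-1/2}+1/(Th))=(q-3h)I_d+\op(h).
\]
Two edges of length $2h$ remain. There, the second bound in \eqref{chol} and
homogeneity give $\|C(\pi_tI_d+N_t)-\sqrt{\pi_t}I_d\|\le c\|N_t\|^{1/2}$; note that
$N_t=0$ if $\pi_t=0$. These errors contribute $\Op(h(Th)^{-1/4})$. On the left
edge, for $t/T=r-(q-h)/2+hx$, we have $\pi_t=\int_{-1}^x\mathsf K+O(1/(Th))$. The
right edge is symmetric. The two edges thus contribute
$(3-c_{\mathsf K})hI_d+\op(h)$, and
$\widehat H^{ker}=(1-c_{\mathsf K}h/q)H+\op(h)$. Since
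$C(\widehat S)=H+\Op(T^{-1/2})$, the limit for the index follows.
\end{proof}

From now on {\bf A0}--{\bf A2} hold. Let $G_b$ be the mean of $H_t$ over the cell
of $b$, and put $\nu_b^2=\sum_{t\in b\cup b^*}\|H_t-G_b\|^2$. The Cauchy--Schwarz
inequality within each stretch gives the first relation below. The second holds
because $w$ is constant on all but a bounded number of stretches.
\begin{equation}\label{osc}
\sum_b\nu_b^2\le ck^4T^{1/2-\eta},\qquad
n^{-1}\sum_bw_bG_b=\bar H_T+O(k^2/T).
\end{equation}

The range of $H$ lies in a compact convex subset of $\LL_+$. Choose $\kappa>0$ such
that $GG'\ge16\kappa I_d$ on this subset. For $t\in b$, set
$x_t(\tau)=\{G_b+\tau(H_t-G_b)\}\epsilon_t$. Let $\mathcal G$ be the event on
which, for all $b$ and all $\tau\in[0,1]$,
\[
S(\epsilon_b)\ge I_d/4,\qquad S(x_b(\tau))\ge4\kappa I_d,\qquad
\max_t\|\widehat u_t-u_t\|\le\sqrt\kappa.
\]
Then $\mathbb P(\mathcal G)\to1$. Indeed, the maximum is $\Op(T^{-1/4})$ by Lemma
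\ref{basic}. For the other two conditions, choose $c_0$ with
$E(\epsilon\epsilon'\mathbf 1_{\{\|\epsilon\|\le c_0\}})\ge I_d/2$. Deleting the
terms with $\|\epsilon_t\|>c_0$ decreases both matrices and leaves expectations of
at least $I_d/2$ and $8\kappa I_d$. The second matrix is a quadratic polynomial in
$\tau$. Hoeffding's inequality, applied to the entries of the first matrix and of
the three coefficients of the second, bounds the probability of failure by
$cTe^{-k/c}\to0$.

On $\mathcal G$, the segments from $G_b\epsilon$ to $u$ and from $u$ to
$\widehat u$ lie in $\mathcal R$ for every cell. For the second segment, this is
because the smallest singular value of $u_b/\sqrt k$ is at least $2\sqrt\kappa$.

\begin{lemma}\label{replace}
For a monomial $\Psi_b$ and bounded deterministic numbers $a_b=a_{b^*}$,
\[
n^{-1}\sum_ba_b\{\Psi_b(\widehat u)-\Psi_b(G_b\epsilon)\}=\Op(T^{-1/2-\eta/3}).
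\]
\end{lemma}

\begin{proof}
Sum over cells, with $\Psi=\Psi_b+\Psi_{b^*}$, and work on $\mathcal G$. In this
proof $\epsilon$ and $u$ denote the arrays of a cell, so that
$E(1+\|\epsilon\|)^4\le ck^2$.

First expand $\Psi(u)$ around $G_b\epsilon$. By \eqref{deriv}, the remainder is at
most $ck^2\nu_b^2(1+\|\epsilon\|)^4$. By \eqref{osc}, the remainders add up to
$\Op(T^{1/2-\eta+o(1)})$. On $\mathcal G$, the linear term equals
\[
Y_b=\mathbf 1_{\{S(\epsilon_b)\ge I_d/4,\ S(\epsilon_{b^*})\ge I_d/4\}}
\sum_{t\in b\cup b^*}\partial_t\Psi(G_b\epsilon)[(H_t-G_b)\epsilon_t].
\]
The function $\Psi$, the indicator and the law of $\epsilon$ are unchanged by
permutations within a group and by the exchange of the two groups. Hence the
expectation of the term indexed by $t$ is a linear function of $H_t-G_b$ that is
the same for all $t$. As $\sum_t(H_t-G_b)=0$, we get $EY_b=0$. Also
$\|Y_b\|\le ck^2\nu_b(1+\|\epsilon\|)^3$. Independent centered Euclidean vectors
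satisfy $E\|\sum Y_b\|^{4/3}\le2^{4/3}\sum E\|Y_b\|^{4/3}$, by symmetrization and
Jensen's inequality. The $L^{4/3}$ norm of $\sum a_bY_b$ is thus at most
\[
T^{o(1)}\Big(\sum\nu_b^{4/3}\Big)^{3/4}
\le T^{o(1)}n^{1/4}\Big(\sum\nu_b^2\Big)^{1/2}\le T^{1/2-\eta/2+o(1)}.
\]

Next expand $\Psi(\widehat u)$ around $u$, using
$\widehat u_t-u_t=-(\X_{t-1}'\otimes I_d)\widehat\delta$. Apply Lemma
\ref{basic}(ii) with $\xi_t=a_b\partial_t\Psi(u)\mathbf 1_{\{u\in\mathcal R\}}$.
The linear terms add up to
$\|\widehat\delta\|\Op(T^{1/2+o(1)})=\Op(T^{o(1)})$. The remainder of a cell is at
most $c\|\widehat\delta\|^2k^2(\sqrt k+\|u\|)^2\sum_{t\in b\cup b^*}\|\X_{t-1}\|^2$,
and these also add up to $\Op(T^{o(1)})$. Dividing by $n=T^{1-o(1)}$ ends the
proof.
\end{proof}

The next lemma extends to arbitrary laws the usual passage from finite information
to differentiability in quadratic mean; compare van der Vaart (1998, Lemma 7.6).
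The \emph{flow} $\mathsf T_\tau$ of the field $a$ is $x\mapsto x+\tau a$, and that
of the field $Bx$ is $x\mapsto e^{\tau B}x$.

\begin{lemma}\label{dqm}
Let $\mathsf T^1,\dots,\mathsf T^l$ be flows of fields with scores
$s_1,\dots,s_l$, and let $s_0$ be bounded and centered. For $\tau$ near zero, let
$Q_\tau$ be the image of $(1+\tau_0s_0)\,dF$ under
$\mathsf T^1_{\tau_1}\circ\dots\circ\mathsf T^l_{\tau_l}$. Then
\[
\int_{\R^d}\Big\{\sqrt{dQ_\tau}-\Big(1+\frac12\sum_{j=0}^l\tau_js_j\Big)
\sqrt{dF}\Big\}^2=o(\|\tau\|^2).
\]
\end{lemma}

\begin{proof}
Consider first one flow, with score $s$. Let $F_\tau$ be the image of $F$ and
$s^\tau=s\circ\mathsf T_{-\tau}$. If $g$ is a trigonometric polynomial, so is
$g\circ\mathsf T_\tau$, and \eqref{score} gives
$\frac d{d\tau}Eg(\mathsf T_\tau\epsilon)
=E\{g(\mathsf T_\tau\epsilon)s(\epsilon)\}$. By Fourier uniqueness,
$F_\tau-F=\int_0^\tau s^\sigma F_\sigma\,d\sigma$ as signed measures. In
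particular $F_\tau$ is continuous in total variation. The family is thus dominated
by a countable mixture of its members and has jointly measurable densities
$p_\tau$.

Replace $p_\tau$ by its version $p_0+\int_0^\tau s^\sigma p_\sigma\,d\sigma$. By
Fubini's theorem, for almost every $x$ this version is nonnegative and absolutely
continuous in $\tau$, with derivative $s^\tau p_\tau$. Differentiating
$(p_\tau+\varepsilon)^{1/2}$ and letting $\varepsilon\downarrow0$ yields
\begin{equation}\label{root}
\sqrt{p_\tau}-\sqrt{p_0}=\frac12\int_0^\tau s^\sigma\sqrt{p_\sigma}\,d\sigma.
\end{equation}
Dominated convergence applies because the $L^2$ norm of the integrand is finite and
does not depend on $\sigma$.

Work in the Hilbert space of half-densities $y\sqrt{dQ}$, $y\in L^2(Q)$, where
sums and inner products are computed with any dominating measure. Taking images
under $\mathsf T_\tau$ defines a linear isometry $\mathcal U_\tau$. By
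\eqref{root}, $\mathcal U_\tau\sqrt{dF}\to\sqrt{dF}$ as $\tau\to0$. Hence
$\mathcal U_\tau(y\sqrt{dF})\to y\sqrt{dF}$ for bounded continuous $y$, and by
density for all $y\in L^2(F)$. With $y=s$, \eqref{root} now gives
$\mathcal U_\tau\sqrt{dF}=(1+\tau s/2)\sqrt{dF}+o(\tau)$.

Finally, start from
$\sqrt{(1+\tau_0s_0)dF}=(1+\tau_0s_0/2)\sqrt{dF}+o(\tau_0)$ and apply the $l$
isometries in turn. By the last two properties, each adds $\tau_js_j\sqrt{dF}/2$
and an error $o(\|\tau\|)$.
\end{proof}

We turn to the statistics of one group of true innovations. Put
$Z_b=L(\epsilon_b)$, $W_b^0=W(\epsilon_b)$, $\Gamma=EZ_b$ and $\mu=EW_b^0$. For a
centered function $g$, write $\GG_bg=k^{-1/2}\sum_{t\in b}g(\epsilon_t)$. Let
$\beta_T\in\LL^N$ minimize
\begin{equation}\label{ridge}
kE\|Z_b-\Gamma-\beta\cdot(W_b^0-\mu)\|^2+\lambda\|\beta\|^2,
\end{equation}
and put $\zeta_b=\beta_T\cdot(W_b^0-\mu)$. The following lemma is the source of
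the efficiency.

\begin{lemma}\label{pitman}
We have $\|\beta_T\|^2\le c/\lambda$ and, with errors tending to zero in $L^2$,
\[
\sqrt k(Z_b-I_d)=\GG_bm+o_{L^2}(1),\qquad
\sqrt k\,\zeta_b=\GG_b(m-\psi)+o_{L^2}(1).
\]
In particular, $\sqrt k(\Gamma-I_d)\to0$.
\end{lemma}

\begin{proof}
Drop the index $b$. For fixed centered $g\in L^2(F)$, the variables $(\GG g)^2$ are
uniformly integrable, by the central limit theorem and the equality of their
means. The first expansion thus follows from \eqref{chol}. Taking $\beta=0$ in
\eqref{ridge} bounds $\|\beta_T\|$.

\emph{Expansion of $W^0$.} Fix $j$ and define the linear form
$d_j(B)=E\{\nabla f_j(\epsilon)'B\epsilon\}$ on $\LL$. On
$\{\|Z-I_d\|\le1/2\}$ we have $k^{-1}\sum\|\epsilon_t\|^2=\|Z\|^2\le c$ and
\[
f_j(Z^{-1}\epsilon_t)=f_j(\epsilon_t)-\nabla f_j(\epsilon_t)'(Z-I_d)\epsilon_t
+O\big(\|Z-I_d\|^2(1+\|\epsilon_t\|^2)\big).
\]
As $f_j$ is bounded, $|W_j^0-k^{-1}\sum f_j(\epsilon_t)|\le c\|Z-I_d\|$
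everywhere. The law of large numbers and uniform integrability give
\[
\sqrt k(W_j^0-\mu_j)=\GG\chi_j+o_{L^2}(1),\qquad
\chi_j=f_j-Ef_j(\epsilon)-d_j(m).
\]
A centered $s\in L^2(F)$ is orthogonal to all the $\chi_j$ if and only if
$E(f_js)=d_j(B)$ for all $j$, with $B=E(ms)$. By \eqref{score} and \eqref{ident},
this means exactly that $s\in\mathcal S$. Therefore the entries of $m-\psi$ belong
to the closed span of the $\chi_j$.

\emph{Upper bound.} Let $Y=\sqrt k(Z-\Gamma-\zeta)$. For a fixed $\beta$ with
finitely many nonzero terms, \eqref{ridge} converges to
$E\|m-\beta\cdot\chi\|^2$, since $N\to\infty$ and $\lambda\to0$. Taking the
infimum over such $\beta$, we find
\begin{equation}\label{limsup}
\limsup E\|Y\|^2\le E\|\psi\|^2.
\end{equation}

\emph{Covariance with the scores.} Fix $B\in\mathcal B$ and a subsequence along
which $(Y,\GG s_B)\Rightarrow(Y_\infty,\Xi)$. Replace each $\epsilon_t$ by
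$e^{\tau B/\sqrt k}\epsilon_t$, keeping $\Gamma,\mu,\beta_T$ fixed. By
\eqref{equiv}, $\zeta$ is unchanged and $Y$ increases by
$\sqrt k(e^{\tau B/\sqrt k}-I_d)Z=\tau B+\op(1)$. By Lemma \ref{dqm}, the
log-likelihood ratio of this change is $\tau\GG s_B-\tau^2Es_B^2/2+\op(1)$. Le
Cam's third lemma then shows that $Y_\infty+\tau B$ has the law of $Y_\infty$ under
the probability with density $\exp(\tau\Xi-\tau^2Es_B^2/2)$; see van der Vaart
(1998, Theorems 7.2 and 6.6). Take means and differentiate at $\tau=0$. This is
allowed because $Y_\infty\in L^2$ and $\Xi$ is Gaussian, and it gives
$E(Y_\infty\Xi)=B$.

The products $Y\GG s_B$ are uniformly integrable, as $Y$ is bounded in $L^2$. Hence
$E(Y\GG s_B)\to B=E(\psi s_B)$ along the whole sequence. Every entry of $\psi$ is
of the form $s_B$, so
\[
E\|Y-\GG\psi\|^2=E\|Y\|^2-E\|\psi\|^2+o(1).
\]
This tends to zero by \eqref{limsup}, which proves the expansion of $\zeta$.
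\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Pathwise bounds below are understood on $\mathcal G$. The $O(k^2)$ discarded dates
are negligible in \eqref{linH} and \eqref{linA}. By \eqref{osc}, $w_bG_b$ may be
replaced by $w_tH_t$ as the coefficient of centered iid square integrable terms. We
also use the following consequence of the independence of the cells: if $Y_b$ is a
centered function of the innovations of the cell of $b$, then
\begin{equation}\label{negl}
\max_bE\|Y_b\|^2=o(1/k)\quad\Longrightarrow\quad n^{-1}\sum_bY_b=\op(T^{-1/2}).
\end{equation}

\emph{Step 1: the estimator $\widehat H^0$.} Put $U_b=Z_b\Gamma^{-1}-I_d$ and
$M_T=\Gamma^{-1}\Gamma^{-1\prime}$. Then $EU_b=0$ and
$\sqrt kU_b=\GG_bm+o_{L^2}(1)$. By Lemmas \ref{replace} and \ref{pitman}, the
matrix $n^{-1}\sum L_{b^*}\otimes L_b$ of the linear equation in \eqref{H0}
converges in probability to $\int H\otimes H$. This limit is triangular with
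positive diagonal. With probability tending to one the solution is thus unique,
and it is symmetric because its transpose is also a solution. By Lemma
\ref{replace} and \eqref{equiv},
\begin{multline*}
n^{-1}\sum_bL_b(\widehat M-M_T)L_{b^*}'\\
=n^{-1}\sum_bG_b\{S(\epsilon_b)-I_d-U_b-U_b'-U_bU_{b^*}'\}G_b'+\op(T^{-1/2}).
\end{multline*}
Since $m(x)+m(x)'=xx'-I_d$ and $U_b,U_{b^*}$ are independent, the summands satisfy
\eqref{negl}. Hence $\widehat M=M_T+\op(T^{-1/2})$ and
$C(\widehat M)=\Gamma^{-1}+\op(T^{-1/2})$. Using Lemma \ref{replace}, \eqref{osc}
and \eqref{negl} again,
\begin{equation}\label{s1}
\begin{split}
\widehat H^0&=n^{-1}\sum_bw_bG_b(I_d+U_b)+\op(T^{-1/2})\\
&=\bar H_T+\av w_tH_tm(\epsilon_t)+\op(T^{-1/2}).
\end{split}
\end{equation}

\emph{Step 2: the correction $\widehat\Pi$.} Let $\bar G=n^{-1}\sum G_b$. By Lemma
\ref{replace} and Chebyshev's inequality, the three statistics
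\[
\bar L,\qquad\frac1{2n}\sum_b(L_b-L_{b^*})\otimes(W_b-W_{b^*}),\qquad
\frac1{2n}\sum_b(W_b-W_{b^*})(W_b-W_{b^*})'
\]
are within $\Op(n^{-1/2})$ of $\bar G\Gamma$, $\Cov(\bar GZ_b,W_b^0)$ and
$\Var W_b^0$, respectively. The normal equations for $\widehat\beta$ and $\beta_T$
involve the inverse of a positive semi-definite matrix plus $(\lambda/k)I_N$.
Comparing them gives
\begin{equation}\label{beta}
\|\widehat\beta-\Gamma^{-1}\beta_T\|=\Op(k^2\lambda^{-2}n^{-1/2})
=\Op(T^{-1/2+o(1)}).
\end{equation}

Now $\widehat\Pi$ is a bounded bilinear function of $\widehat\beta$ and
$n^{-1}\sum w_bL_{b^*}\otimes(W_b-\bar W)$. By Lemma \ref{replace}, the latter
array is within $\Op(T^{-1/2-\eta/3})$ of
$n^{-1}\sum w_bG_bZ_{b^*}\otimes(W_b^0-\bar W^0)$, which is $\Op(n^{-1/2})$ by
independence. Here and below a bar denotes the mean over the groups. As
$\|\beta_T\|\le T^{o(1)}$,
\[
\widehat\Pi=n^{-1}\sum_bw_bG_b(I_d+U_{b^*})(\zeta_b-\bar\zeta)+\op(T^{-1/2}).
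\]
The terms $U_{b^*}\zeta_b$ satisfy \eqref{negl}. Both $\bar\zeta$ and
$n^{-1}\sum w_bG_bU_{b^*}$ are $\Op(T^{-1/2})$. By Lemma \ref{pitman},
\begin{equation}\label{s2}
\begin{split}
\widehat\Pi&=n^{-1}\sum_b(w_bG_b-\bar H)\zeta_b+\op(T^{-1/2})\\
&=\av(w_tH_t-\bar H)(m-\psi)(\epsilon_t)+\op(T^{-1/2}).
\end{split}
\end{equation}

\emph{Step 3: the standardized residuals.} For $t\in b$, let
$P_t^u=L(u_{b^*})^{-1}\mathbf 1_{\{S(u_{b^*})\ge\kappa I_d\}}$. This matrix is
bounded and independent of $u_t$. By Section \ref{cholsec},
\begin{align*}
\|P_t^u-H_t^{-1}\|&\le c\|S(u_{b^*})-H_tH_t'\|,\\
\|P_t-P_t^u\|&\le c\|\widehat\delta\|\Big\|\frac1k\sum_{l\in b^*}\X_{l-1}u_l'\Big\|
+c\|\widehat\delta\|^2\frac1k\sum_{l\in b^*}\|\X_{l-1}\|^2.
\end{align*}
The first inequality holds everywhere, since $H_tH_t'\ge16\kappa I_d$. The
$\X_{l-1}u_l'$ are martingale differences. With \eqref{osc} we obtain
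\begin{equation}\label{P}
\av E\|P_t^u-H_t^{-1}\|^2=O(1/k),\qquad\av\|P_t-P_t^u\|^2=\Op(1/(kT)).
\end{equation}
Write
$e_t-\epsilon_t=P_t(\widehat u_t-u_t)+(P_t-P_t^u)u_t+(P_t^u-H_t^{-1})u_t$, and
recall that $\max\|u_t\|=\Op(T^{1/4})$. This gives
\begin{equation}\label{e}
\av\|e_t-\epsilon_t\|^2=\Op(1/k),\qquad\|e_t\|\le c(1+\|\epsilon_t\|).
\end{equation}
By truncation of $\|\epsilon_t\|$, the sample moments of the $e_t$ up to order four
converge in probability to those of $F$. In particular $\widehat\gamma\to\gamma$.

By Lemma \ref{replace},
$\bar e=n^{-1}\sum_bZ_{b^*}^{-1}k^{-1}\sum_{t\in b}\epsilon_t+\op(T^{-1/2})$. The
matrix $(Z_{b^*}^{-1}-I_d)\mathbf 1_{\{S(\epsilon_{b^*})\ge I_d/4\}}$ tends to zero
in $L^2$ and is independent of $\epsilon_b$. So \eqref{negl} gives
$\bar e=\av\epsilon_t+\op(T^{-1/2})$, and
\[
\widehat H^0(\widehat\gamma\cdot\bar e)
=\av\bar H(m-m^\perp)(\epsilon_t)+\op(T^{-1/2}).
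\]
Together with \eqref{s1} and \eqref{s2}, this proves \eqref{linH}, because
\[
wHm-\bar H(m-m^\perp)-(wH-\bar H)(m-\psi)=\varphi.
\]

\emph{Step 4: expansion of the update \eqref{onestep}.} Put
$f^0=f-Ef(\epsilon)$, $D=E\dot f(\epsilon)$, $K_f=\Var f(\epsilon)$, and
\[
\alpha_T=(K_f+\lambda I_N)^{-1}D,\quad\ell_T=\alpha_T'f^0,\quad
\mathcal I_T=\alpha_T'D,\quad\Lambda_T=\av E(R_t'\mathcal I_TR_t).
\]
By \eqref{e}, the errors of $\bar f$, $\widehat D$ and $\widehat K_f$ are
$\Op(k^{-1/2})$. Hence
$\|\widehat\alpha-\alpha_T\|=\Op(\lambda^{-2}k^{-1/2})=\op(1)$, while
$\|\alpha_T\|\le c/\lambda$. With \eqref{P} and Lemma \ref{basic}(i), it follows
that $\widehat\Lambda=\Lambda_T+\op(1)$.

Let $r_T=(kT)^{-1/2}$. We claim that
\begin{equation}\label{claim}
\av\widehat R_t\otimes\{f(e_t)-\bar f\}
=\av R_t\otimes\{f^0(\epsilon_t)-DR_t\widehat\delta\}+\Op(r_T).
\end{equation}
Put $R_t^u=\X_{t-1}'\otimes P_t^u$ and modify the left side in five stages.
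\begin{enumerate}
\item[(a)] Replace $\widehat R_t$ by $R_t^u$ and $f(e_t)$ by
$f(P_t^u\widehat u_t)$. The error is at most
$c\av\|\X_{t-1}\|(1+\|u_t\|)\|P_t-P_t^u\|=\Op(r_T)$, by \eqref{P}.
\item[(b)] Replace $\bar f$ by $Ef(\epsilon)$. The error is $\Op(r_T)$, since
$\av R_t^u=\Op(T^{-1/2})$ by Lemma \ref{basic}(ii).
\item[(c)] Replace $f^0(P_t^u\widehat u_t)$ by
$f^0(P_t^uu_t)-\dot f(P_t^uu_t)R_t^u\widehat\delta$. The error is at most
$c\|\widehat\delta\|^2\av\|\X_{t-1}\|^3=\Op(1/T)$.
\item[(d)] In the term containing $\widehat\delta$, replace $P_t^u$ by $H_t^{-1}$.
The error is at most
$c\|\widehat\delta\|\av\|\X_{t-1}\|^2(1+\|u_t\|)\|P_t^u-H_t^{-1}\|$. This is
$\Op(r_T)$ by the Cauchy--Schwarz inequality, as $u_t$ is independent of
$\X_{t-1}$. Then replace $\dot f(\epsilon_t)$ by $D$, with a martingale error
$\Op(1/T)$.
\item[(e)] In the other term, replace $P_t^u$ by $H_t^{-1}$ and apply Lemma
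\ref{basic}(ii) to
$\xi_t=P_t^u\otimes f^0(P_t^uu_t)-H_t^{-1}\otimes f^0(\epsilon_t)$. Since $P_t^u$
and $u_t$ are independent, $E\|\xi_t\|^2\le cE\|P_t^u-H_t^{-1}\|^2$. The error is
$\Op(r_T)$.
\end{enumerate}
This proves \eqref{claim}, whose right side is $\Op(T^{-1/2})$. Contracting with
$\widehat\alpha$ and using $r_T/\lambda=o(T^{-1/2})$, we get
\begin{equation}\label{s4}
\av\widehat R_t'\widehat\alpha'\{f(e_t)-\bar f\}
=\av R_t'\ell_T(\epsilon_t)-\Lambda_T\widehat\delta+\op(T^{-1/2}).
\end{equation}

\emph{Step 5: the limit of $\Lambda_T^{-1}$.} For $a\in\R^d$,
\[
a'\mathcal I_Ta=\max_{y\in\R^N}\{2y'Da-y'K_fy-\lambda\|y\|^2\}.
\]
Let $\mathcal I^{(j)}$ be the matrix $\mathcal I_T$ for $N=j$ and $\lambda=1/j$. It
increases with $j$, and $\mathcal I_T\ge\mathcal I^{(j)}$ for large $T$. The limit
of $a'\mathcal I^{(j)}a$ is the supremum of
$2E\nabla g(\epsilon)'a-\Var g(\epsilon)$ over the span of the $f_j$. If
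$a\in\mathcal E$, it equals $a'\mathcal Ia$, by \eqref{score} and density. If
$a\notin\mathcal E$ it is infinite, since otherwise the Riesz representation
theorem would provide a score.

Put $\Lambda^{(j)}=\Lambda[\mathcal I^{(j)}]$. By \eqref{trace} and monotone
convergence, $x'\Lambda^{(j)}x\uparrow x'\Lambda x$ for $x\in\mathcal C$. For
$x=\vc A\notin\mathcal C$ the limit is infinite. Indeed, by left-continuity there
is an interval on which $H(v)^{-1}A\Upsilon(v)^{1/2}$ has a column outside
$\mathcal E$. The limit being positive on the unit sphere, compactness shows that
$\Lambda^{(j)}$ is eventually positive definite.

Fix $y$. The vectors $x_j=(\Lambda^{(j)})^{-1}y$ are bounded; let $x$ be a limit
point. For $j\ge l$ we have
$y'(\Lambda^{(j)})^{-1}y\le2y'x_j-x_j'\Lambda^{(l)}x_j$. Letting $j$ and then $l$
tend to infinity shows that $x\in\mathcal C$ and, by \eqref{variational}, that
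$\lim_jy'(\Lambda^{(j)})^{-1}y\le y'\Lambda^-y$. Lemma \ref{basic}(i) gives
$\Lambda_T\ge\Lambda^{(j)}+o(1)$ for each $j$. Hence
\begin{equation}\label{s5}
\limsup_Ty'\Lambda_T^{-1}y\le y'\Lambda^-y\quad\text{for all }y.
\end{equation}

Next, $\Var\ell_T\le\mathcal I_T$, and \eqref{score} gives
$E(\ell_T\ell')a=\mathcal I_Ta$ for $a\in\mathcal E$. The columns of
$R_t\Lambda^-$ belong to $\mathcal E$. The averaged covariance of
$\Lambda_T^{-1}R_t'\ell_T(\epsilon_t)$ and $\Lambda^-R_t'\ell(\epsilon_t)$ is
therefore exactly $\Lambda^-$. As $\Lambda^-\Lambda\Lambda^-=\Lambda^-$,
\[
0\le\av\Var\{\Lambda_T^{-1}R_t'\ell_T(\epsilon_t)-\Lambda^-R_t'\ell(\epsilon_t)\}
\le\Lambda_T^{-1}-\Lambda^-+o(1).
\]
By \eqref{s5}, the middle term tends to zero and $\Lambda_T^{-1}\to\Lambda^-$. The
variables in braces are martingale differences, so their average is
$\op(T^{-1/2})$. Since $\Lambda_T^{-1}$ is bounded and
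$\widehat\Lambda-\Lambda_T=\op(1)$, we have
$\widehat\Lambda^{-1}=\{I+\op(1)\}\Lambda_T^{-1}$. Inserting \eqref{s4} in
\eqref{onestep} gives
\[
\widehat\vartheta-\vartheta_0
=\{I+\op(1)\}\Lambda_T^{-1}\av R_t'\ell_T(\epsilon_t)+\op(T^{-1/2}),
\]
and \eqref{linA} follows.

\emph{Step 6: the limit law.} The summands in \eqref{linH} and \eqref{linA} are
martingale differences. Their squares are uniformly integrable, because
$\epsilon_t$ is independent of $\X_{t-1}$ and $E\|\X_{t-1}\|^4\le c$. By Lemma
\ref{basic}(i) and the convergence of Riemann sums, their averaged conditional
variances tend to $\Omega^*$ and $\Lambda^-$. Their averaged conditional covariance
is a mean of the $\X_{t-1}$ with bounded deterministic coefficients, and tends to
zero by Lemma \ref{basic}(ii). The martingale central limit theorem applies,
jointly for several $w$. The derivative of $\vc(\Phi_i\bar H)$ with respect to
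$\vartheta$ is $\overline C_i$, so the delta method gives $V_i^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Associate with $\mathbf h$ the element $(\delta,s_{B(v)}+g)$ of the Hilbert space
$\mathcal C\times L^2(dv\otimes F)$, with squared norm
$|\mathbf h|^2=\delta'\Lambda\delta+\int E(s_{B(v)}+g)^2dv$. Put
\[
\sigma_t=T^{-1/2}\{\delta'R_t'\ell(\epsilon_t)+s_{B(t/T)}(\epsilon_t)
+g(\epsilon_t)\},\qquad\Delta_T(\mathbf h)=\sum_t\sigma_t.
\]
As in Step 6, the $\Delta_T(\mathbf h)$ are jointly asymptotically centered
Gaussian, with covariances given by the inner product. Moreover,
$\sum\sigma_t^2\to|\mathbf h|^2$ and $\max|\sigma_t|\to0$ in probability.

\emph{Likelihood expansion.} Under $\mathbb P_{T,\mathbf h}$ and given the past,
$H_t^{-1}\{X_t-(\X_{t-1}'\otimes I_d)\vartheta_0\}$ is distributed as
$R_t\delta/\sqrt T+\exp\{B(t/T)/\sqrt T\}\epsilon^\circ$. Expand
$R_t\delta\in\mathcal E$ in a basis of $\mathcal E$. This conditional law is then a
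member $Q_{\tau_t}$ of one of finitely many families of the type in Lemma
\ref{dqm}. The $\tau_t$ are predictable, and under $\mathbb P_{T,0}$ they satisfy
$\max\|\tau_t\|=\op(1)$ and $\sum\|\tau_t\|^2=\Op(1)$.

Let $(1+y_t)^2$, with $y_t\ge-1$, be the density at $\epsilon_t$ of the part of
$Q_{\tau_t}$ that is absolutely continuous with respect to $F$. Write $E_{t-1}$ for
expectation given the past. Then
$-2E_{t-1}y_t=\int_{\R^d}(\sqrt{dQ_{\tau_t}}-\sqrt{dF})^2$, and Lemma \ref{dqm}
gives
\[
\sum E_{t-1}(y_t-\sigma_t/2)^2=\op(1),\qquad
\sum E_{t-1}y_t=-|\mathbf h|^2/8+\op(1).
\]
By Lenglart's inequality,
$\sum y_t=\Delta_T(\mathbf h)/2-|\mathbf h|^2/8+\op(1)$,
$\sum y_t^2=|\mathbf h|^2/4+\op(1)$ and $\max|y_t|=\op(1)$. Hence
\begin{equation}\label{lan}
\log\frac{d\mathbb P_{T,\mathbf h}}{d\mathbb P_{T,0}}=2\sum_t\log(1+y_t)
=\Delta_T(\mathbf h)-\frac12|\mathbf h|^2+\op(1).
\end{equation}

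\emph{Derivative of the parameter.} Since $K_T=I_d+E(mg)/\sqrt T+O(1/T)$, the
vector $\sqrt T\vc\{\bar\theta_{T,\mathbf h}(i)-\bar\theta_T(i)\}$ converges to
\[
\dot\theta(\mathbf h)=\overline C_i\delta
+\vc\Big[\Phi_i\Big\{\int wHB+\bar HE(mg)\Big\}\Big].
\]
We have $\Lambda^-\Lambda\delta=\delta$. By \eqref{ident}, $E(\epsilon g)=0$ and
$\int(wH-\bar H)=0$,
\[
\int E\{\varphi(v,\epsilon)(s_{B(v)}+g)\}\,dv=\int wHB+\bar HE(mg).
\]
Thus the $j$th coordinate of $\dot\theta(\mathbf h)$ is the inner product of
$\mathbf h$ with the pair $\mathbf h_j^*$ formed by the $j$th column of
$\Lambda^-\overline C_i'$ and the $j$th entry of $\vc(\Phi_i\varphi)$. The Gram
matrix of the $\mathbf h_j^*$ is $V_i^*$.

Each $\mathbf h_j^*$ is a limit of directions. Indeed, an entry of
$(wH-\bar H)\psi$ has the form $s_{B(v)}$ with $B$ bounded and measurable, and $B$
can be approximated in $L^2$ by step functions. An entry of $\bar Hm^\perp$ is
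orthogonal to the affine functions. It is an $L^2(F)$ limit of bounded functions
with this property: truncate it, then restore the $d+1$ constraints with a fixed
system of bounded functions biorthogonal to $1,x_1,\dots,x_d$.

\emph{Conclusion.} By \eqref{linH}, \eqref{linA} and the last computation, the
asymptotic covariance of $\sqrt T\vc\{\widehat\theta(i)-\bar\theta_T(i)\}$ with
$\Delta_T(\mathbf h)$ is $\dot\theta(\mathbf h)$. Le Cam's third lemma gives
assertion 1.

For the other two we use Theorems 3.11.2 and 3.11.5 of van der Vaart and Wellner
(1996). They apply to experiments indexed by a linear subspace of a Hilbert space
that satisfy \eqref{lan} with the Gaussian limits above, and to a parameter whose
local derivative is represented by elements of the closure of that subspace. They
state that the convolution property and the minimax bound hold for the centered
Gaussian law whose covariance is the Gram matrix of those elements. Restricting
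$\mathbf h$ to a linear complement of the directions of norm zero, we have checked
all their conditions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{feasible}]
The limit of $\widehat\Lambda^{-1}$ was found in Step 5. By Step 3,
$\widehat K^\perp$ and the sample variance of $m(e_t)$ converge to $\Var m^\perp$
and $\Var m$. By Lemma \ref{replace}, the sample variance of the $W_b$ is within
$\Op(n^{-1/2})$ of $\Var W_b^0$. With \eqref{beta}, it follows that $k$ times the
sample variance of $\widehat\beta\cdot W_b$ equals
$k\Var(\Gamma^{-1}\zeta_b)+\op(1)$. By Lemma \ref{pitman}, this tends to
$\Var(m-\psi)=\Var m-\Var\psi$. Hence $\widehat K_\psi\to\Var\psi$. Finally,
Lemmas \ref{replace} and \ref{pitman} give $n^{-1}\sum w_bL_b\to\bar H$ and
$n^{-1}\sum w_b^2L_b\otimes L_b\to\int w^2H\otimes H$. So $\widehat\Omega$
converges to the expression of $\Omega^*$ in the proof of Lemma \ref{compare}.
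\end{proof}

\section*{References}
\begin{description}
\item[]{\sc Huber, P.J.} (1964) Robust estimation of a location parameter.
\textit{Annals of Mathematical Statistics} 35, 73-101.
\item[]{\sc Ignatiadis, N., Saha, S., Sun, D.L., and Muralidharan, O.} (2023)
Empirical Bayes mean estimation with nonparametric errors via order statistic
regression on replicated data. \textit{Journal of the American Statistical
Association} 118; arXiv:1911.05970.
\item[]{\sc Jacod, J., and Rosenbaum, M.} (2013) Quarticity and other functionals
of volatility: efficient estimation. \textit{Annals of Statistics} 41, 1462-1484.
\item[]{\sc Kagan, A.M.} (1966) On the estimation theory of location parameter.
\textit{Sankhy\=a A} 28, 335-352.
\item[]{\sc Kreiss, J.-P.} (1987) On adaptive estimation in stationary ARMA
processes. \textit{Annals of Statistics} 15, 112-133.
\item[]{\sc Li, J., and Liu, Y.} (2021) Efficient estimation of integrated
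volatility functionals under general volatility dynamics. \textit{Econometric
Theory} 37, 664-707.
\item[]{\sc Li, J., Liu, Y., and Xiu, D.} (2019) Efficient estimation of integrated
volatility functionals via multiscale jackknife. \textit{Annals of Statistics} 47,
156-176.
\item[]{\sc Mies, F.} (2023) Functional estimation and change detection for
nonstationary time series. \textit{Journal of the American Statistical
Association} 118; arXiv:2212.00447.
\item[]{\sc M\"uller, U.U.} (2009) Estimating linear functionals in nonlinear
regression with responses missing at random. \textit{Annals of Statistics} 37,
2245-2277.
\item[]{\sc Mykland, P.A., and Zhang, L.} (2009) Inference for continuous
semimartingales observed at high frequency. \textit{Econometrica} 77, 1403-1445.
\item[]{\sc Newey, W.K.} (1988) Adaptive estimation of regression models via moment
restrictions. \textit{Journal of Econometrics} 38, 301-339.
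\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2012) Adaptive estimation of vector
autoregressive models with time-varying variance: application to testing linear
causality in mean. \textit{Journal of Statistical Planning and Inference} 142,
2891-2912.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2020) Orthogonal impulse response
analysis in presence of time-varying covariance. arXiv:2003.11188, version dated
October 1, 2020.
\item[]{\sc Port, S.C., and Stone, C.J.} (1974) Fisher information and the Pitman
estimator of a location parameter. \textit{Annals of Statistics} 2, 225-247.
\item[]{\sc Stone, C.J.} (1975) Adaptive maximum likelihood estimators of a
location parameter. \textit{Annals of Statistics} 3, 267-284.
\item[]{\sc van der Vaart, A.W.} (1998) \textit{Asymptotic Statistics}. Cambridge
University Press.
\item[]{\sc van der Vaart, A.W., and Wellner, J.A.} (1996) \textit{Weak Convergence
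and Empirical Processes}. Springer, New York.
\item[]{\sc Xu, K.L., and Phillips, P.C.B.} (2008) Adaptive estimation of
autoregressive models with time-varying variances. \textit{Journal of
Econometrics} 142, 265-280.
\item[]{\sc Zhu, K.} (2019) Statistical inference for autoregressive models under
heteroscedasticity of unknown form. \textit{Annals of Statistics} 47, 3185-3215.
\end{description}

\section*{Tables}
\begin{table}[h]
\centering
\caption{Exact asymptotic variances for $d=1$, $H\equiv1$ and $q=1/4$. All laws are
standardized. The last two columns give the ratio of the efficient variance to the
second moment variance.}\label{tab}
\medskip
\small
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
Law & $\Var m$ & $\Var m^\perp$ & $\Var\psi$ & $V_0^0$ & $V_0^*$
& Two periods & AR parameters\\
\hline
Gaussian    & 0.5  & 0.5  & 0.5 & 2   & 2    & 1   & 1\\
Student(9)  & 0.8  & 0.8  & 2/3 & 3.2 & 2.8  & 5/6 & 14/15\\
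Student(5)  & 2    & 2    & 0.8 & 8   & 4.4  & 0.4 & 0.8\\
Laplace     & 1.25 & 1.25 & 1   & 5   & 4.25 & 0.8 & 0.5\\
Uniform     & 0.2  & 0.2  & 0   & 0.8 & 0.2  & 0   & 0\\
Exponential & 2    & 1    & 0   & 8   & 1    & 0   & 0\\
\hline
\end{tabular}
\end{table}

\end{document}
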